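# When Global Aggregation Destabilizes Hierarchical Federated Learning: Exact Moment Thresholds over Unreliable Wireless Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resource-aware hierarchical federated learning (RawHFL), each edge server divides the updates it receives by their success probabilities, and a central server periodically averages the edge models. We ask how stable each cell must be for this average to be stable. Convergence of every cell is not enough. We exhibit a network in which all clients have the loss $w^2/2$ and training converges with one cell, diverges almost surely with two to seven cells, and converges again with eight or more. We then find the exact requirement. For arbitrary losses and heterogeneous cells, it suffices that each cell of weight $\alpha\le1/2$ contract in the moment of order $\alpha/\ln\frac1{1-\alpha}$, and no smaller order suffices. For quadratic losses with a common curvature law, the first moment decides whether training is stable in every hierarchy, and we compute the asymptotic range of network sizes in which it diverges. For equally reliable links and long local training, the threshold is that an edge server receives at least one upload in half of its rounds.

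## I. Introduction

Wireless caching networks need to predict user requests without collecting the users' data. Hierarchical federated learning (HFL) suits this task because it follows the structure of the network: clients report to an edge server (ES) in their cell, and the ESs report to a central server (CS). However, a client may miss its upload deadline. The RawHFL algorithm of Pervej and Molisch [1] compensates by dividing each received update by its probability of arrival.

This correction removes the bias due to lost uploads, but a rarely heard client now moves the edge model very far. The convergence bound in [1] therefore grows without limit as a success probability tends to zero, and the resource allocation in [1] keeps these probabilities near one. An upper bound does not tell us when training really fails. Nor does it reveal the role of the CS, which dilutes each overshoot but also passes it to every other cell. This leads to our question: *how stable must the individual cells be for their average to be stable?*

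### A. State-of-the-Art

Analyses of HFL [1]–[3] and of reweighted aggregation over unreliable links [4] use second moments. By convexity, averaging preserves contraction in every moment of order $s\ge1$, so the effect studied here is invisible at these orders. For $s<1$, the usual subadditivity bound loses a factor $B^{1-s}$ with $B$ cells.

Chemnitz and Engel characterized the stability of single-machine stochastic gradient descent (SGD) by a Lyapunov exponent [5]. Closest to our question, Gürbüzbalaban *et al.* showed, through a weak-coupling expansion of a tail-index bound, that decentralized SGD can have heavier tails than disconnected SGD [6]. In ecology, it is known that migration can make a population grow on habitats where it would otherwise decline [7], [8]. These works do not identify the moment order that survives averaging.

Sums of exponentially many scalar products are described by the random energy model [9], whose version with cancellations has three phases [10]. Our formula (7) has the form familiar from that theory. Recently, Huang and Hanin related the top singular value of one sum of large Gaussian matrix products to this model [11]. In RawHFL, the matrices have a fixed dimension and an arbitrary finitely supported law, and the sums are multiplied again over global rounds. Near-cancellations must therefore be controlled in every direction.

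### B. Our Contributions

- We prove that independent random variables $X_b\ge0$ and weights $\alpha_b\in(0,1/2]$ summing to one satisfy
$$
\mathbb E\big[X_b^{s_*(\alpha_b)}\big]\le1\ \ \forall b\quad\Longrightarrow\quad \mathbb E\ln\sum_b\alpha_bX_b\le0,\qquad s_*(\alpha):=\frac{\alpha}{\ln\frac1{1-\alpha}}. \tag{1}
$$
We have not found this inequality in the literature.
- From (1), we obtain a stability theorem for arbitrary losses and heterogeneous cells. We show within RawHFL that the order $s_*(\alpha_b)$ cannot be lowered in even one cell.
- For quadratic losses, we determine which cells are stable in every hierarchy. For the others, we locate the network sizes that diverge.
- We derive a sharp link reliability threshold and show that a median at the CS removes the instability when global rounds are long.

Section II gives the model, and Section III the main theorems. Section IV treats links and aggregation rules, Section V works out an example, and Section VI concludes. Full proofs of the theorems are in the supplementary material.

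## II. System Model

### A. Hierarchical Training

There are $B$ cells with weights $\alpha_b>0$ summing to one. In global round $k$, each ES starts from $\mathbf w_b^{k,0}=\mathbf w^k\in\mathbb R^d$ and performs $E$ edge rounds. In edge round $e$, it selects a set $\bar{\mathcal U}_b^{k,e}$ of $Z$ clients. Client $u$ takes $\mathrm L_u$ SGD steps with learning rate $\eta$ from $\mathbf w_b^{k,e}$ and reaches $\mathbf w_u^{k,e,\mathrm L_u}$. Its upload succeeds with probability $p_u>0$, as indicated by $\xi_u\in\{0,1\}$. We omit the round indices of $\mathrm L_u$, $p_u$ and $\xi_u$. The updates of [1] are

$$
\mathbf w_b^{k,e+1}=\mathbf w_b^{k,e}-\frac1Z\sum_{u\in\bar{\mathcal U}_b^{k,e}}\frac{\xi_u}{p_u}\big(\mathbf w_b^{k,e}-\mathbf w_u^{k,e,\mathrm L_u}\big),\qquad 
\mathbf w^{k+1}=\sum_b\alpha_b\mathbf w_b^{k,E}. \tag{2}
$$

The initial model $\mathbf w^0$ is deterministic, and $\mathcal F_k$ is the history before global round $k$.

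**Assumption 1 (Independence).** Given $\mathcal F_k$, the cells evolve independently during round $k$. Given the past and the selection in an edge round, the $\xi_u$ are independent Bernoulli$(p_u)$ variables, independent of the mini-batches.

### B. Stability: Preliminaries

We call training *stable* if $\sup_k\mathbb E\|\mathbf w^k\|^t<\infty$ for some $t>0$. The iterates are then bounded in probability. We say that training *diverges* if, for Lebesgue-almost every $\mathbf w^0$, the norm $\|\mathbf w^k\|$ grows exponentially almost surely. Vector norms are Euclidean, and matrix norms are operator norms.

## III. RawHFL: Stability Analysis

### A. The Critical Moment Order of a Given Network

Our first result places no condition on the form of the losses, and the datasets may change with time.

**Theorem 1.** *Suppose Assumption 1 holds and all $\alpha_b\le1/2$. Let $s_b:=s_*(\alpha_b)$.*

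*(a) Suppose there are $\mathbf w^*$, $\theta\in(0,1)$ and $C\ge0$ such that, for all $b$ and $k$,*
$$
\Big(\mathbb E\big[\|\mathbf w_b^{k,E}-\mathbf w^*\|^{s_b}\mid\mathcal F_k\big]\Big)^{1/s_b}\le\theta\|\mathbf w^k-\mathbf w^*\|+C. \tag{3}
$$
*Then there are $t,\rho\in(0,1)$, depending only on $\theta$ and the weights, such that*
$$
\mathbb E\|\mathbf w^k-\mathbf w^*\|^t\le\rho^k\|\mathbf w^0-\mathbf w^*\|^t+\frac{(C/\theta)^t}{1-\rho}. \tag{4}
$$
*If $C=0$, then $\limsup_k\|\mathbf w^k-\mathbf w^*\|^{1/k}\le\theta$ almost surely.*

*(b) Fix $E$, the weights, a nonempty set $\mathcal B_0$ of cells with a common weight $\alpha$, and $0<s<s_*(\alpha)$. There is a divergent instance that satisfies (3), for some $\theta<1$ and $C=0$, when $s_b$ is replaced by $s$ for $b\in\mathcal B_0$. It has $d=1$, quadratic client losses, exact gradients and a strongly convex average loss in every cell.*

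**Sketch of Proof.** To prove (1), draw a cell with probability proportional to $\alpha_bX_b$. The expected logarithm of the average becomes a gain from this selection minus an information cost. Independence splits the cost over the cells, and $s_*$ is the order at which each share covers its gain. A drift argument then gives (a). For (b), we build a cell whose contraction comes from occasional large improvements, which averaging dilutes. See Appendix A. ∎

**Remark 1.** With equal weights, the critical order is
$$
s_*(1/B)=\frac1{B\ln\frac B{B-1}}=1-\frac1{2B}+O(B^{-2}).
$$
It is about $0.721$ for two cells and $0.869$ for the four cells simulated in [1]. It does not depend on $E$ or $d$, and at this order averaging preserves the rate $\theta$ in full. The instance in (b) includes nonconvex client losses, as [1] permits. We do not claim that $s_*$ remains optimal when every client loss is convex.

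### B. The Divergent Network Sizes of a Given Cell

We now fix the behavior of a cell and vary $B$ and $E$. If the mini-batch losses are quadratic with Hessians $H_{u,l}$, an edge round is an affine map $\mathbf w\mapsto A\mathbf w+\mathbf v$, where
$$
A=I-\frac1Z\sum_u\frac{\xi_u}{p_u}\Big[I-\prod_{l<\mathrm L_u}(I-\eta H_{u,l})\Big]. \tag{5}
$$

**Assumption 2 (Common curvature law).** The mini-batch losses are quadratic and $\alpha_b=1/B$. The data $(p_u,\xi_u,\mathrm L_u,H_{u,l})_{u,l}$ of an edge round are independent of the past and of the other cells. They have one finitely supported law, which does not depend on $\eta$. The offsets $\mathbf v$ are uniformly bounded and do not depend on the model.

The Hessians need not commute, and the cells may have different minimizers. Let $\Pi_n$ be a product of $n$ independent copies of $A$. The linear part $W_k$ of global round $k$ is the average of $B$ independent copies of $\Pi_E$. Define
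$$
\gamma(B,E):=\lim_{K\to\infty}\frac{\ln\|W_{K-1}\cdots W_0\|}{KE},\qquad
\Lambda(s):=\lim_{n\to\infty}\frac{\ln\mathbb E\|\Pi_n\|^s}{n}. \tag{6}
$$
The first limit exists almost surely and equals both the limit and the infimum of the expectations [12]. The second exists by subadditivity. Training is stable if $\gamma<0$ and diverges if $\gamma>0$; we recall why in Appendix B.

Choose a real basis in which all values of $A$ are block upper triangular with irreducible diagonal blocks. Here *irreducible* means that the values of the block have no common nonzero proper invariant subspace. Such a basis always exists. Let $\Lambda_j$ be the function $\Lambda$ for block $j$, let $r$ be the spectral radius of $\mathbb EA$, and put
$$
F_j(x):=\inf_{0<s\le2}\frac{\Lambda_j(s)+(1-s)x}{s},\qquad F(x):=\max_jF_j(x). \tag{7}
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) For every $\eta$, $B$ and $E$, we have $\gamma(B,E)\le\Lambda(1)$.*

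*For all $\eta>0$ outside a set of Lebesgue measure zero, the following also hold.*

*(b) If $E\to\infty$ and $(\ln B)/E\to x\in(0,\infty)$, then*
$$
\max\{\gamma(B,E),\ln r\}\longrightarrow\max\{F(x),\ln r\}. \tag{8}
$$

*(c) We have $\sup_{x>0}F(x)=\Lambda(1)$. The set $\{x>0:F(x)>0\}$ is the union, over blocks with $\Lambda_j(1)>0$, of the nonempty intervals*
$$
\sup_{0<s<1}\frac{-\Lambda_j(s)}{1-s}<x<\inf_{1<s\le2}\frac{\Lambda_j(s)}{s-1}. \tag{9}
$$

**Sketch of Proof.** Moment inequalities give the upper bounds. For the lower bound, we count the cells whose products reach a given size. If there are $N$ such cells, anti-concentration makes the sum at least about $\sqrt N$ times that size, except with exponentially small probability. A count of integer polynomials shows that, for almost every $\eta$, the exceptional event costs only a power of $E$ in the logarithm. See Appendix B. ∎

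**Corollary 1.** *For almost every $\eta$ with $r<1$, training is stable for all $(B,E)$ if $\Lambda(1)<0$, and diverges for some $(B,E)$ if $\Lambda(1)>0$.*

**Remark 2.** Suppose $r<1$, $\Lambda(1)>0$ and $\gamma(1,1)<0$, so that a cell is stable on its own. Then $\Lambda(s)<0$ for some $s<1$, and $F(x)<0$ for small $x$. Taking $s=2$ shows that $F(x)<0$ for large $x$ as well. As cells are added, the network is therefore stable, then divergent, and eventually stable again.

**Remark 3.** The exceptional learning rates cannot be removed. Take $d=1$, $Z=2$, $\mathrm L_u=1$, $p_u=0.1$ and $(\eta H_1,\eta H_2)=(0.2,1)$. Then $A=1-\xi_1-5\xi_2$, so $r=0.4$ and $\Lambda(1)=\ln1.22>0$. However, $A=0$ with positive probability, which gives $\gamma(B,E)=-\infty$ for all $(B,E)$.

## IV. RawHFL: Link Requirements and a Remedy

### A. Link Reliability

For an edge round, let $S:=Z^{-1}\sum_u\xi_u/p_u$ and $\Delta:=\mathbb E|1-S|$. Suppose $0<\mu\le\beta$, $\eta\le1/\beta$ and all $\mathrm L_u\ge\mathrm L_0\ge1$. Put $q:=(1-\eta\mu)^{\mathrm L_0}$.

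**Corollary 2.** *(a) Let every client loss be $\mu$-strongly convex and $\beta$-smooth, with its minimizer within distance $\Gamma$ of $\mathbf w^*$ and gradient errors of norm at most $\sigma$. If $\Delta+q\le\theta<1$ in every edge round, conditionally on the past and the selection, then for all $B$ and $E$,*
$$
\mathbb E\|\mathbf w^k-\mathbf w^*\|\le\theta^{kE}\|\mathbf w^0-\mathbf w^*\|+\frac{2\Gamma+\sigma/\mu}{1-\theta}.
$$
*(b) Let Assumption 2 hold with $\mu I\preceq H_{u,l}\preceq\beta I$. For almost every $\eta$ with $\Delta-q>1$, training diverges for some $(B,E)$.*

**Proof.** An edge round maps $\mathbf w-\mathbf w^*$ to
$$
(1-S)(\mathbf w-\mathbf w^*)+\frac1Z\sum_u\frac{\xi_u}{p_u}\big(\mathbf w_u^{k,e,\mathrm L_u}-\mathbf w^*\big).
$$
An exact gradient step is $(1-\eta\mu)$-Lipschitz, so each local model lies within $q\|\mathbf w-\mathbf w^*\|+2\Gamma+\sigma/\mu$ of $\mathbf w^*$. Taking expectations, iterating and using the triangle inequality at the CS proves (a). In (b), the same decomposition gives $\|\mathbb EA\|\le q<1$ and $\mathbb E\|A\mathbf z\|\ge(\Delta-q)\|\mathbf z\|$ for all $\mathbf z$. Hence $r<1$ and $\Lambda(1)>0$, and Corollary 1 applies. ∎

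**Remark 4.** As $\mathrm L_0\to\infty$, the threshold is exactly $\Delta=1$. Let all $p_u=p$. If $Zp\le1$, then $S=0$ or $S\ge1$, so $\Delta=2\mathbb E(1-S)^+=2(1-p)^Z$. If $Zp>1$, then $\Delta^2\le(1-p)/(Zp)<1$ and $(1-p)^Z<1/2$. The threshold is therefore
$$
(1-p)^Z=1/2.
$$
For unequal links, $\Delta\le2Z^{-1}\sum_u(1-p_u)$. With enough local steps, an average outage probability below one half thus suffices, however poor the worst link is. In contrast, $\mathbb E(1-S)^2\to\infty$ as any $p_u\to0$.

### B. Median Aggregation

The geometric median, a minimizer of $\sum_b\|\mathbf w-\mathbf w_b^{k,E}\|$, is a standard defense against corrupted updates [13], [14]. It also helps here, although every cell is honest.

**Proposition 1.** *Let Assumption 2 hold with $\gamma(1,1)<0$, and let the CS use the geometric median. There is $E_0$ such that training is stable for all $B$ and all $E\ge E_0$.*

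**Proof.** Choose $t\in(0,1]$ with $\Lambda(t)<0$, and put $R^t:=\frac4B\sum_b\|\mathbf w_b^{k,E}\|^t$. A fraction $\phi\ge3/4$ of the edge models have norm at most $R$. As in [13], comparing the median $\mathbf m$ with the origin gives $\phi(\|\mathbf m\|-2R)-(1-\phi)\|\mathbf m\|\le0$, so $\|\mathbf m\|\le3R$. Therefore,
$$
\mathbb E\|\mathbf w^{k+1}\|^t\le12\,\mathbb E\|\Pi_E\|^t\,\mathbb E\|\mathbf w^k\|^t+C_E,
$$
where $C_E$ accounts for the bounded offsets. The coefficient is below one for large $E$. ∎

## V. Worked Example and Discussions

Theorem 2 is asymptotic, but the same sequence of phases occurs in small networks. Give each of $B$ equally weighted cells two clients with loss $w^2/2$ and exact gradients. The first takes one local step and always succeeds. The second takes six steps and succeeds with probability $p$. Let $\eta=6p$ and $w^0\ne0$.

**Proposition 2.** *For each $E$ and all sufficiently small $p$, almost surely $w^k\to0$ if $B=1$ or $B\ge8$, and $|w^k|\to\infty$ exponentially if $2\le B\le7$.*

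**Proof.** Here $A=1-3p-(18+O(p))\xi$. Fix $B\le7$ and an upload pattern in which the second client of cell $b$ succeeds $n_b$ times. As $p\to0$, we have $BW\to\sum_b(-17)^{n_b}$. This integer is congruent to $B$ modulo $18$, so it is nonzero and $\ln|W|$ stays bounded. Separating the patterns with no success, one success and several successes gives
$$
\mathbb E\ln|W|=Ep\big[B\ln(18/B-1)-3\big]+O(p^2).
$$
The bracket takes the following rounded values.

| $B$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Bracket | −0.167 | 1.159 | 1.828 | 2.011 | 1.778 | 1.159 | 0.164 |

The strong law of large numbers settles these cases. Next, $\mathbb EW^2=(1-1/B)(\mathbb EA)^{2E}+(\mathbb EA^2)^E/B$ is nonincreasing in $B$. Since $\mathbb EA=1-21p+O(p^2)$ and $\mathbb EA^2=1+282p+O(p^2)$, its value at $B=8$ is $1-\frac32Ep+O(p^2)<1$. Hence $\sum_k\mathbb E(w^k)^2<\infty$ for all $B\ge8$. ∎

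The mechanism is simple. With $B$ cells, overshoots occur $B$ times as often, while dividing an overshoot by $B$ reduces its logarithm only by about $\ln B$.

For small $p$, this instance satisfies all five assumptions and the learning-rate condition of [1, Theorem 1], with no gradient noise and no data heterogeneity. It does not contradict that bound, whose right-hand side contains the gradient norms along the trajectory. It shows that those hypotheses alone do not ensure stability. The experiments in [1] keep $p_u$ near one and are outside this regime.

## VI. Conclusion

Averaging can turn convergent cells into a divergent network. A cell of weight $\alpha\le1/2$ is safe to average when it contracts in the moment of order $\alpha/\ln\frac1{1-\alpha}$, and this order is optimal. For quadratic losses with a common curvature law, the first moment separates the cells that are safe in every hierarchy from those that are not. These results give explicit link requirements that remain meaningful when second-moment bounds fail.

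# Supplementary Material

## Key Tools

**(T1)** For i.i.d. invertible block triangular matrices with finitely many values, the top Lyapunov exponent is the largest of those of the diagonal blocks [15].

**(T2)** Independent centered real variables satisfy $\mathbb E|\sum_iU_i|^s\le2\sum_i\mathbb E|U_i|^s$ for $1\le s\le2$ [16].

**(T3)** For bounded i.i.d. real variables and any $y$, Cramér's theorem [17] gives
$$
\lim_{m\to\infty}\frac1m\ln\Pr\Big\{\sum_{i\le m}U_i\ge my\Big\}=\inf_{s\ge0}\big(\ln\mathbb E\,\mathrm e^{sU_1}-sy\big).
$$

**(T4)** Let $Q(U;\lambda):=\sup_y\Pr\{y\le U\le y+\lambda\}$. For independent real variables and $\lambda,\lambda_0>0$, the Kolmogorov–Rogozin inequality [18] gives, with an absolute constant $C_0$,
$$
Q\Big(\sum_iU_i;\lambda\Big)\le C_0\Big(1+\frac{\lambda}{\lambda_0}\Big)\Big(\sum_i[1-Q(U_i;\lambda_0)]\Big)^{-1/2}.
$$

## Appendix A: Proof of Theorem 1

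**Lemma 1.** *The implication (1) holds.*

The proof is given in Appendix C.

**Part (a).** Let $R_k:=\|\mathbf w^k-\mathbf w^*\|$ and fix $\theta_1\in(\theta,1]$. Choose $\varepsilon\in(0,1)$ so that $c_\varepsilon:=\max_b(1+\varepsilon^{s_b})^{1/s_b}<\theta_1/\theta$. We work conditionally on $\mathcal F_k$. If $\theta R_k+C=0$, then $R_{k+1}=0$ and (10) below is immediate. Otherwise, put
$$
X_b:=\max\Big\{\frac{\|\mathbf w_b^{k,E}-\mathbf w^*\|}{\theta R_k+C},\,\varepsilon\Big\},\qquad V:=\ln\Big(\frac\theta{\theta_1}\sum_b\alpha_bX_b\Big).
$$
The triangle inequality gives $R_{k+1}\le\theta_1\mathrm e^V(R_k+C/\theta)$. By (3), $\mathbb EX_b^{s_b}\le1+\varepsilon^{s_b}$. Lemma 1 applied to $X_b/c_\varepsilon$ yields
$$
\mathbb EV\le\ln(\theta c_\varepsilon/\theta_1)=:-\delta<0.
$$

Let $\underline s:=\min_bs_b$. We have $V\ge\ln(\theta\varepsilon)$ and $\mathbb E\,\mathrm e^{\underline sV}\le\sum_b\mathbb EX_b^{\underline s}\le2B$. Thus $\mathbb E\,\mathrm e^{\underline s|V|}$ has a deterministic bound. Since $\mathrm e^{tV}\le1+tV+t^2V^2\mathrm e^{t|V|}/2$, there is a deterministic $M$ with $\mathbb E\,\mathrm e^{tV}\le1-\delta t+Mt^2$ for $0<t\le\underline s/2$. For small $t$, this is at most some $\rho\in(0,1)$. Hence
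$$
\mathbb E[R_{k+1}^t\mid\mathcal F_k]\le\rho\,\theta_1^t\big(R_k^t+(C/\theta)^t\big). \tag{10}
$$
Taking $\theta_1=1$ proves (4). If $C=0$, then (10) gives $\sum_k\mathbb E(R_k/\theta_1^k)^t<\infty$, so $R_k/\theta_1^k\to0$ almost surely. Let $\theta_1\downarrow\theta$ along a sequence.

**Part (b).** Choose $y\in(0,1)$ and $a>0$ such that
$$
-\frac{\ln(1-\alpha(1-y))}{\alpha}<a<\frac{1-y^s}{s}. \tag{11}
$$
This is possible because, as $y\to0$, the outer terms tend to $1/s_*(\alpha)<1/s$.

Let $Z=3$, $\mathrm L_u=1$ and $f_u(w)=h_uw^2/2$. In each cell of $\mathcal B_0$, give the three clients the pairs
$$
(\eta h_u/3,\ p_u)=(-a\varepsilon,\ 1),\quad((1-y)\varepsilon,\ \varepsilon),\quad(a\varepsilon,\ \varepsilon^2).
$$
Their average curvature is positive, and an edge round multiplies the model by
$$
A=1+a\varepsilon-(1-y)\xi_2-(a/\varepsilon)\xi_3.
$$
By (11), $\mathbb E|A|^s=1+\varepsilon(sa+y^s-1)+O(\varepsilon^{2-s})<1$ for small $\varepsilon$. In the other cells, take $p_u=1$ and $\eta h_u=\varepsilon^2$, so that the multiplier is $1-\varepsilon^2$. All the required contraction conditions hold with $w^*=0$.

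Let $W$ be the multiplier of a global round. For a fixed upload pattern, let $n$ be the largest number of successes of the third client in any cell of $\mathcal B_0$. All leading terms of $W$ have sign $(-1)^n$, so $\varepsilon^nW$ has a finite nonzero limit. Thus $|\ln|W||=O(\ln(1/\varepsilon))$ for each of the finitely many patterns.

Write $m=|\mathcal B_0|$. With probability $1-O(\varepsilon)$, no unreliable client succeeds, and $W=1+m\alpha Ea\varepsilon+O(\varepsilon^2)$. With probability $mE\varepsilon+O(\varepsilon^2)$, the only such success is one upload by a second client, and $W=1-\alpha(1-y)+O(\varepsilon)$. The remaining patterns have probability $O(\varepsilon^2)$. Therefore,
$$
\mathbb E\ln|W|=mE\varepsilon\big[\alpha a+\ln(1-\alpha(1-y))\big]+O\big(\varepsilon^2\ln(1/\varepsilon)\big).
$$
By (11), this is positive for small $\varepsilon$. The strong law of large numbers gives divergence for every $w^0\ne0$. ∎

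## Appendix B: Proof of Theorem 2

**The sign of $\gamma$.** Write $G_K:=W_{K-1}\cdots W_0$. Then
$$
\mathbf w^K=G_K\mathbf w^0+\sum_{k<K}W_{K-1}\cdots W_{k+1}\mathbf v_k,
$$
with bounded $\mathbf v_k$ that do not depend on $\mathbf w^0$. If $\gamma<0$, then $\mathbb E\ln\|G_K\|<0$ for some $K$, so $\mathbb E\|G_K\|^t<1$ for some $t\in(0,1)$. Submultiplicativity gives geometric decay of these moments, and hence stability.

Suppose $\gamma>0$ and fix a realization. The points $\mathbf w^0$ with $\|\mathbf w^K\|\le K^{-2}\|G_K\|$ lie in a slab of width $2K^{-2}$, as is seen by projecting on a top left singular vector of $G_K$. Within any ball, these slabs have summable volumes. The Borel–Cantelli lemma and Fubini's theorem give divergence.

**Part (a).** Expanding $G_K$ expresses it as an average of $B^K$ products, each distributed as $\Pi_{KE}$. Thus $\mathbb E\|G_K\|\le\mathbb E\|\Pi_{KE}\|$, and Jensen's inequality gives $\gamma\le\Lambda(1)$.

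The other parts use two lemmas, proved in Appendix C. Let $W$ be a copy of $W_k$ and $W^{(j)}$ its diagonal block $j$.

**Lemma 2.** *For almost every $\eta>0$, all possible values of $W$ are invertible for all $B$ and $E$. Moreover, there is $C$ such that, for all large $n$, they satisfy $\|W^{-1}\|\le\exp(n^C)$ whenever $E\le n$ and $\ln B\le n$.*

Fix such an $\eta$. Taking $B=E=1$ shows that all values of $A$ are invertible. Consequently, each $\Lambda_j$ is convex and Lipschitz on $[0,\infty)$, with $\Lambda_j(0)=0$, and the infimum in (7) is attained for $x>0$.

**Lemma 3.** *Suppose block $j$ of $A$ takes at least two values, $(\ln B)/E\to x\in(0,\infty)$ and $y<F_j(x)$. There is $\delta>0$ such that, for all large $E$,*
$$
\sup_{\|\mathbf z\|=1}\Pr\big\{\|W^{(j)}\mathbf z\|\le\mathrm e^{yE}\big\}\le\mathrm e^{-\delta E}.
$$

**Part (b).** By (T1), $\gamma=\max_j\gamma_j$, where $\gamma_j$ is the exponent of block $j$. We work in one block and drop its superscript. Submultiplicativity and Jensen's inequality give $\gamma_j\le(sE)^{-1}\ln\mathbb E\|W\|^s$. Subadditivity of the $s$th power and an entrywise use of (T2) give, respectively,
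$$
\mathbb E\|W\|^s\le
\begin{cases}
B^{1-s}\,\mathbb E\|\Pi_E\|^s,&0<s\le1,\\
C_d\big(\|(\mathbb EA)^E\|^s+B^{1-s}\,\mathbb E\|\Pi_E\|^s\big),&1<s\le2,
\end{cases}
$$
where $C_d$ depends only on $d$. Hence $\limsup\gamma_j\le\max\{F_j(x),\ln r\}$.

If the block is constant, then $F_j(x)\le\Lambda_j(1)\le\ln r$, and no lower bound is needed. Otherwise, fix $y<F_j(x)$. Apply Lemma 2 with $n=\lceil(x+1)E\rceil$. The inverse of a diagonal block is a block of the inverse, so $\ln\|W\mathbf z\|\ge-E^{C'}$ for some $C'$, all unit $\mathbf z$ and all large $E$. Lemma 3 now gives
$$
\inf_{\|\mathbf z\|=1}\mathbb E\ln\|W\mathbf z\|\ge yE-\mathrm e^{-\delta E}\big(|y|E+E^{C'}\big).
$$
Conditioning on one global round at a time shows that $E\gamma_j$ is at least the left-hand side. Thus $\liminf\gamma_j\ge F_j(x)$, which proves (8).

**Part (c).** Each block of $\Pi_n$ is a sum of polynomially many terms. Each term is a product of at most $d$ independent runs of diagonal blocks and at most $d-1$ bounded off-diagonal factors. Taking expectations gives $\Lambda(1)\le\max_j\Lambda_j(1)$, and the reverse inequality is immediate.

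Taking $s=1$ gives $F_j\le\Lambda_j(1)$. Let $g$ be a subgradient of $\Lambda_j$ at $1$ and put $x_0:=g-\Lambda_j(1)$, which is nonnegative because $\Lambda_j(0)=0$. The subgradient inequality reads $\Lambda_j(s)+(1-s)x_0\ge s\Lambda_j(1)$. Since $(1-s)/s\ge-1/2$ on $(0,2]$, we obtain $F_j(x)\ge\Lambda_j(1)-(x-x_0)/2$ for $x>x_0$. Hence $\sup_{x>0}F_j(x)=\Lambda_j(1)$.

Finally, $F_j(x)>0$ exactly when $\Lambda_j(s)+(1-s)x>0$ for all $s\in(0,2]$. Separating $s<1$, $s=1$ and $s>1$ gives $\Lambda_j(1)>0$ and (9). The inequalities are strict because the infimum in (9) is attained, while the supremum is either attained or zero. ∎

## Appendix C: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

*Step 1: one variable.* We claim that, if $\alpha\le1/2$ and $\mathbb EX^{s_*(\alpha)}\le1$, then
$$
\mathbb E\ln(1-\nu+\nu X)\le\nu\ln(\nu/\alpha)-\nu+\alpha\qquad\text{for all }\nu\in(0,1). \tag{12}
$$
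The formula $s_*(a)=\int_0^1(1-a)^t\,dt$ shows that $s_*$ is decreasing and that $s_*(a)\le1-a/2$. Let $\mathrm{od}(a):=a/(1-a)$. The derivative of $\ln[y^{-s_*(a)}\ln(1+y)]$ with respect to $\ln y$ is $s_*(y/(1+y))-s_*(a)$. This function is therefore maximal at $y=\mathrm{od}(a)$, which gives
$$
\ln(1+y)\le\frac a{s_*(a)}\Big(\frac y{\mathrm{od}(a)}\Big)^{s_*(a)}\qquad(y\ge0).
$$
Substituting $y=\mathrm{od}(\nu)X$, we get, for every $a\in(0,1)$,
$$
\mathbb E\ln(1-\nu+\nu X)\le\ln(1-\nu)+\frac a{s_*(a)}\Big(\frac{\mathrm{od}(\nu)}{\mathrm{od}(a)}\Big)^{s_*(a)}\mathbb EX^{s_*(a)}. \tag{13}
$$

If $\nu\ge\alpha$, take $a=\nu$. Jensen's inequality gives $\mathbb EX^{s_*(\nu)}\le1$, so the right-hand side of (13) is nonpositive. That of (12) is nonnegative.

If $\nu<\alpha$, take $a=\alpha$ and write $s=s_*(\alpha)$. It suffices to show that
$$
G(\nu):=\nu\ln\frac\nu\alpha-\nu+\alpha-\ln(1-\nu)-\frac\alpha s\Big(\frac{\mathrm{od}(\nu)}{\mathrm{od}(\alpha)}\Big)^s\ge0.
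$$
We have $G(\alpha)=0$. Put $y_1:=\ln(\alpha/\nu)$ and $y_2:=\ln\frac{1-\nu}{1-\alpha}$. Since $\nu<\alpha\le1/2$, we have $\nu(1-\nu)\le\alpha(1-\alpha)$, so $0<y_2\le y_1$. Using $1-\mathrm e^{z}\le-z$,
$$
\begin{aligned}
(1-\nu)G'(\nu)&=-(1-\nu)y_1+1-\mathrm e^{\,y_1-s(y_1+y_2)}\\
&\le-(2-\nu)y_1+s(y_1+y_2)\le(2s-2+\nu)y_1\le0,
\end{aligned}
$$
where the last step uses $2s\le2-\alpha$. This proves (12).

*Step 2: splitting over cells.* We use the information-theoretic view of selection bias [19] and its splitting over independent samples [20]. First assume that all $X_b$ are bounded below by a positive constant, so that every logarithm below is integrable. Put
$$
Y:=\sum_b\alpha_bX_b,\qquad\pi_b:=\alpha_bX_b/Y,\qquad\nu_b:=\mathbb E\pi_b,\qquad\bar\pi_b:=\mathbb E[\pi_b\mid X_b].
$$
Given $\mathbf X=(X_b)_b$, draw an index $J$ with probabilities $\pi_b$. The identity $\ln Y=\sum_b\pi_b\ln(\alpha_bX_b/\pi_b)$ gives
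$$
\mathbb E\ln Y=\sum_b\mathbb E[\bar\pi_b\ln X_b]-\mathrm I(J;\mathbf X)-\sum_b\nu_b\ln\frac{\nu_b}{\alpha_b},
$$
where $\mathrm I$ denotes mutual information. By independence, the chain rule and data processing,
$$
\mathrm I(J;\mathbf X)\ge\sum_b\mathrm I(J;X_b)\ge\sum_b\mathrm I(\mathbf 1\{J=b\};X_b)=\sum_b\mathbb E\,\mathrm{kl}(\bar\pi_b\|\nu_b),
$$
where $\mathrm{kl}$ is the binary relative entropy. Concavity of the logarithm gives
$$
\bar\pi_b\ln X_b-\mathrm{kl}(\bar\pi_b\|\nu_b)=\bar\pi_b\ln\frac{\nu_bX_b}{\bar\pi_b}+(1-\bar\pi_b)\ln\frac{1-\nu_b}{1-\bar\pi_b}\le\ln(1-\nu_b+\nu_bX_b).
$$
Combining these three displays with (12), we obtain $\mathbb E\ln Y\le\sum_b(\alpha_b-\nu_b)=0$.

For general $X_b$, apply this to $\max\{X_b,\varepsilon\}/c_\varepsilon$, with $c_\varepsilon$ as in Appendix A. Then $\mathbb E\ln Y\le\ln c_\varepsilon$, which tends to zero with $\varepsilon$. ∎

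### B. Proof of Lemma 2

By (5), the values $A_1(\eta),\dots,A_M(\eta)$ of $A$ are polynomial in $\eta$, of degree at most $\mathrm L:=\max\mathrm L_u$, and equal $I$ at $\eta=0$.

First regard their $Md^2$ entries as indeterminates. If $E\le n$ and $B\le\mathrm e^n$, each entry of $BW$ is a polynomial of degree at most $n$ with integer coefficients in $[0,(\mathrm ed)^n]$. There are at most $(n+1)^{Md^2}$ monomials. Thus, for some $C_1\ge1$ and all $n\ge2$, at most $\exp(n^{C_1})$ different matrices $BW$ can occur.

For each of them, $g(\eta):=\det(BW(\eta))$ has degree at most $d\mathrm Ln$, and $g(0)=B^d\ge1$. Let $\tau_n:=\exp(-2n^{C_1})$. The real points within $\tau_n$ of a complex root of any such $g$ have measure at most $2d\mathrm Ln\exp(-n^{C_1})$, which is summable. By the Borel–Cantelli lemma, almost every $\eta>0$ avoids these sets for all large $n$. We also discard the countably many roots themselves.

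For the remaining $\eta$ and large $n$, the roots $z_i$ of $g$ satisfy $|z_i-\eta|\ge\tau_n$ and $|z_i|\le|z_i-\eta|+\eta$. Hence
$$
|g(\eta)|=|g(0)|\prod_i\frac{|z_i-\eta|}{|z_i|}\ge\Big(\frac{\tau_n}{\tau_n+\eta}\Big)^{d\mathrm Ln}.
$$
The lemma follows from $\|W^{-1}\|\le B\|BW\|^{d-1}/|g(\eta)|$ and $\|BW\|\le\mathrm e^{O(n)}$. ∎

### C. Proof of Lemma 3

All matrices here are restricted to block $j$. For a finite word $\omega$ of values of $A$, let $A_\omega$ be the corresponding product. Let $\zeta>0$ be the least probability of a value of $A$, and let $\chi\ge1$ bound the norms of the inverses of these values.

*Step 1: connecting words.* We use a two-word version of the connecting argument of [21]. With $\ell:=2d-1$, there is $c\in(0,1)$ such that, for every matrix $P$ and vector $\mathbf z$, some words $\omega,\omega'$ of equal length at most $\ell$ satisfy
$$
\|P(A_\omega-A_{\omega'})\mathbf z\|\ge2c\,\|P\|\,\|\mathbf z\|. \tag{14}
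$$
Indeed, by irreducibility, the images of any nonzero vector under words of length less than $d$ span the space. Let $A'\ne A''$ be two values of $A$, and let $P$ and $\mathbf z$ be nonzero. There is such a word $\omega_1$ with $(A'-A'')A_{\omega_1}\mathbf z\ne0$, and then a word $\omega_2$ with $PA_{\omega_2}(A'-A'')A_{\omega_1}\mathbf z\ne0$. Compactness of the unit spheres gives (14).

In particular, for all matrices $P$ and $P'$, some word of length at most $\ell$ satisfies $\|PA_\omega P'\|\ge c\|P\|\|P'\|$.

*Step 2: a tail bound.* Suppose $\Lambda_j(s)\ge sa-\kappa$ for all $s\ge0$. We claim that, for every $\varepsilon>0$ and all large $n$,
$$
\Pr\big\{\|\Pi_n\|\ge\mathrm e^{(a-\varepsilon)n}\big\}\ge\mathrm e^{-(\kappa+\varepsilon)n}. \tag{15}
$$
Fix $N$, let $m:=\lfloor n/(N+\ell)\rfloor$, and take independent copies $P_1,\dots,P_m$ of $\Pi_N$. Subadditivity gives $\ln\mathbb E\|\Pi_N\|^s\ge N\Lambda_j(s)$. By (T3), the event $\prod_i\|P_i\|\ge\mathrm e^{mNa}$ has probability at least $\mathrm e^{-mN\kappa-o(m)}$.

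On this event, Step 1 lets us insert words between the $P_i$ so that the whole product has norm at least $c^m\mathrm e^{mNa}$. Let $T$ be the number of words of length at most $\ell$. One fixed list of inserted words works on at least a fraction $T^{-m}$ of the event. In an i.i.d. sequence, this list occupies its prescribed positions with probability at least $\zeta^{\ell m}$, independently of the other positions. At most $m\ell+N+\ell$ further factors complete the product to length $n$. Thus
$$
\Pr\big\{\|\Pi_n\|\ge c^m\chi^{-(m\ell+N+\ell)}\mathrm e^{mNa}\big\}\ge(\zeta^\ell/T)^m\,\mathrm e^{-mN\kappa-o(m)}.
$$
Since $m/n\to1/(N+\ell)$, choosing $N$ large proves (15).

*Step 3: choice of level.* The function $F_j$ is finite and concave on $(0,\infty)$, hence continuous. Choose $x'\in(0,x)$ with $F_j(x')-(x-x')/2>y$. The convex function
$$
\psi(s):=\Lambda_j(s)+x'-s\big(F_j(x')+x'\big)
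$$
is nonnegative on $[0,2]$ and vanishes somewhere in $(0,2]$. If it vanishes in $(0,2)$, put $h:=0$. Otherwise, put $h:=-\psi'(2^-)\ge0$. In both cases, convexity gives $\psi(s)\ge h(2-s)$ for all $s\ge0$.

Step 2 therefore applies with $a=F_j(x')+x'-h$ and $\kappa=x'-2h$. These numbers satisfy
$$
\kappa<x,\qquad a+\frac{x-\kappa}2>x+y. \tag{16}
$$
Decrease $a$ and increase $\kappa$ slightly, preserving (16). Then $\Pr\{\|\Pi_n\|\ge\mathrm e^{an}\}\ge\mathrm e^{-\kappa n}$ for all large $n$.

*Step 4: anti-concentration.* Fix a unit vector $\mathbf z$ and apply (14) with $P=\Pi_{E-\ell}$. By the pigeonhole principle, one nonrandom pair $\omega,\omega'$, of length $\ell'\le\ell$, works on at least a fraction $T^{-2}$ of the tail event just obtained. Multiplying on the left by $\ell-\ell'$ more factors loses at most $\chi^\ell$ in norm. A second use of the pigeonhole principle gives a coordinate $i$ with
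$$
\Pr\Big\{\big|[\Pi_{E-\ell'}(A_\omega-A_{\omega'})\mathbf z]_i\big|\ge c_1\mathrm e^{aE}\Big\}\ge c_1\mathrm e^{-\kappa E}, \tag{17}
$$
where $c_1>0$ does not depend on $\mathbf z$ or $E$.

Call a cell *good* if the product of its last $E-\ell'$ edge matrices satisfies the event in (17). The number of good cells is binomial with mean at least $c_1B\mathrm e^{-\kappa E}=\mathrm e^{(x-\kappa)E+o(E)}$. By Chebyshev's inequality, it is at least half its mean except with exponentially small probability.

Condition on the last $E-\ell'$ matrices of every cell, and suppose there are this many good cells. We can write $B[W\mathbf z]_i=\sum_bU_b$, where the contributions $U_b$ of the cells are conditionally independent. In a good cell, the first $\ell'$ matrices spell $\omega$ or $\omega'$, each with probability at least $\zeta^\ell$. The two resulting values of $U_b$ differ by at least $c_1\mathrm e^{aE}$. Hence $1-Q(U_b;\lambda_0)\ge\zeta^\ell$ for $\lambda_0:=c_1\mathrm e^{aE}/2$.

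By (T4) with $\lambda:=2B\mathrm e^{yE}$, the conditional probability that $\|W\mathbf z\|\le\mathrm e^{yE}$ is at most
$$
\big(1+\mathrm e^{(x+y-a)E}\big)\,\mathrm e^{-(x-\kappa)E/2+o(E)}.
$$
By (16), this is exponentially small, uniformly in $\mathbf z$. ∎
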